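# EFStagger: Staggered Skipping Makes the Costs of Gradient Skipping and Compression Nearly Additive in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In EFSkip, each client computes a gradient once every $s$ rounds and spends the other rounds transmitting it. All clients skip the same rounds, and the model waits for them. We ask what is gained if they skip at different times while the model keeps moving.

We study nonconvex problems with a server, $n$ arbitrarily heterogeneous clients, a free downlink, average smoothness and gradient variance $\sigma^2$. The compressor is any $\delta$-contractive map whose calls are independent, which includes every deterministic one. Let $K$ be the iteration complexity of gradient descent at accuracy $\epsilon$, and let $S=\sigma^2/\epsilon^2$. With a suitable minibatch and a warm start of $\tilde O(1/\delta)$ rounds, our method EFStagger needs
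$$O\Big(K\Big(1+\frac{s+1/\delta+\sqrt{s\ln s/\delta}}{\sqrt n}\Big)\Big)$$
rounds. The best previous bound we know has the product $s/\delta$ in the numerator. In particular, if $K\ge\sqrt n$ and $\delta\ge(S+\ln n)/\sqrt n$, then after the warm start $O(K)$ rounds suffice, with $O(K/\sqrt n)$ gradients per client.

We also prove lower bounds for all randomized protocols, for a worst-case compressor in high dimension and $K\gtrsim\sqrt n$. Apart from the warm start, they determine the whole trade-off between rounds and gradients up to one factor $\ln n$. They determine it up to absolute constants if $S\ge\ln n$ or $\delta\ge\ln n/\sqrt n$. The upper bound extends to the Polyak-Łojasiewicz (PL) condition.

## 1 Introduction

We consider a server and $n\ge2$ clients that jointly solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{1}$$
Client $i$ has stochastic gradients of its nonconvex loss $f_i$, and no similarity between the losses is assumed. An *$\epsilon$-solution* is a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

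We count two resources. The first is the number of *rounds*, in each of which a client may upload one compressed message. The second is the expected number of stochastic *gradients* per client. Given the smoothness constant $L$, the variance $\sigma^2$ and a bound $F_0\ge f(x^0)-\inf f$, we write
$$K:=\frac{LF_0}{\epsilon^2},\qquad S:=\frac{\sigma^2}{\epsilon^2}.$$

### 1.1 Gradient skipping and compression

In EF21 (Richtárik, Sokolov, and Fatkhullin 2021) and its momentum variants (Fatkhullin, Tyurin, and Richtárik 2023; Huang, Li, and Li 2024), every message follows a new gradient computation. EFSkip (Bao et al. 2025) separates the two. A client computes one minibatch gradient and transmits it over $s$ rounds by repeatedly compressing the residual, a device also used in NEOLITHIC (Huang et al. 2022). With $s\asymp\ln n/\delta$, the method takes $O(sK)$ rounds and $O(K+KS/n)$ gradients per client.

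The term $K$ in this gradient count does not improve with $n$, because every client computes at every model update. The factor $s$ in the round count appears because the model is frozen during the skipped rounds. Both effects come from the common schedule, which suggests our question.

> *What can be achieved if the clients skip different rounds, and the model is updated while they are still transmitting?*

### 1.2 Partial participation and the product barrier

Each resource can be saved separately when gradients are exact. Without compression, PAGE (Li et al. 2021) runs in $O(K)$ rounds with each client computing in a $1/\sqrt n$ fraction of them. Without skipping, MARINA (Gorbunov et al. 2021) and DASHA (Tyurin and Richtárik 2023a) run in $O(K)$ rounds with each client sending a $1/\sqrt n$ fraction of the coordinates.

The established way to combine the two is partial participation, where a client that does not compute is also silent. With participation probability $1/s$ and an unbiased compressor of variance parameter $1/\delta-1$, DASHA-PP (Tyurin and Richtárik 2023b) needs
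$$O\Big(K\Big(1+\frac{s}{\delta\sqrt n}\Big)\Big)\tag{2}$$
rounds. A single factor $\sqrt n$ must therefore be divided between $s$ and $1/\delta$. We show that the factor can be spent twice, up to a logarithm, if skipping clients keep talking.

**An informal calculation.** Suppose that $n/s$ clients wake up in each round and measure the latest change of their gradients, which has size $\epsilon$. If they keep sending independent unbiased compressions of it, the server's squared error for a change of age $k\le s$ is about $s\epsilon^2/(n\delta k)$. The last $s$ changes then contribute a harmonic sum, of order $s\ln s\cdot\epsilon^2/(n\delta)$. If the clients fall silent after one message, the same changes contribute $s^2\epsilon^2/(n\delta)$.

## 2 Contributions

Table 1 summarizes the results, using the notation
$$R_\star:=K\Big(1+\frac1{\delta\sqrt n}\Big),\qquad N_\star:=K\Big(\frac1{\sqrt n}+\frac Sn\Big).$$

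| Method | #rounds $R$ | #gradients per client | Restrictions |
|---|---|---|---|
| EFSkip | $\frac{K\ln n}{\delta}$ | $K+\frac{KS}n$ | shown for $\delta\le\frac12$ |
| PAGE | $K$ | $\frac K{\sqrt n}$ | $\sigma=0$, $\delta=1$ |
| MARINA, DASHA | $R_\star$ | $R_\star$ | $\sigma=0$, unbiased |
| DASHA-PP | $K\big(1+\frac{s}{\delta\sqrt n}\big)$ | $\frac Rs$ | $\sigma=0$, unbiased |
| **EFStagger** (Theorem 1) | $K\big(1+\frac{s+1/\delta+\sqrt{s\ln s/\delta}}{\sqrt n}\big)$ | $\frac Rs$ | shown for $\sigma=0$ |
| **EFStagger** (Corollary 1) | any $R\ge R_\star$ | $N_\star+\frac{K^2(S+\ln n)}{n\delta R}$ | |
| **Lower bound** (Theorem 2) | $R\gtrsim R_\star$ | $N_\star+\frac{K^2(S+1)}{n\delta R}$ | erasure compressor, large $d$ |

*Table 1: Orders of complexity for $K\gtrsim\sqrt n$, without initialization rounds. The last five rows use independent compression across clients, which EFSkip does not need.*

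**Computation complexity.** With $O(K/\delta)$ rounds after the warm start, EFStagger uses $O(N_\star)$ gradients per client, which is optimal. Linear speedup then lasts up to $n=\sigma^4/\epsilon^4$ clients. In the bound for EFSkip it stops at $n=\sigma^2/\epsilon^2$.

**Communication complexity.** The product in (2) becomes a sum, up to $\sqrt{\ln s}$. For example, take $\sigma=0$ and $\delta=\ln n/\sqrt n$. EFStagger attains $R=O(K)$ rounds together with $N=O(K/\sqrt n)$ gradients. The guarantee (2) never gives $RN$ below order $K^2/\ln n$, even if several messages are averaged in each iteration. The improvement is a factor $\sqrt n/\ln n$.

**Reuse is necessary.** In the setting of Theorem 2, a method whose clients speak only in rounds in which they compute needs $\Omega(K/(\delta\sqrt n))$ gradients per client. So the reuse of gradients on which EFSkip is built cannot be avoided in this example.

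**What remains open.** We do not know whether the $\ln n$ in Corollary 1 is necessary. It matters only if both $S<\ln n$ and $\delta<\ln n/\sqrt n$. We do not treat decentralized networks or downlink compression.

### 2.1 EFStagger vs. the EFSkip framework

| | EFSkip | EFStagger |
|---|---|---|
| A client computes | when $t\bmod s=0$ | when its own $1/s$-coin shows heads |
| The model moves | once every $s$ iterations | in every iteration |
| Later messages | complete a gradient before it is used | revise an estimate that is already in use |

Several ingredients come from earlier work. The shift update is that of DIANA (Mishchenko et al. 2019). FRECON (Zhao et al. 2021) already sends one message for a recursive estimator and another for a shift. GradSkip (Maranjyan, Safaryan, and Richtárik 2022) uses client-wise coins to skip gradients in local training.

A trade-off of the form $RN\approx K^2S/(n\delta)$ appears, in the language of time complexity, for homogeneous data in Tyurin et al. (2024). It also appears in a lower bound for random sparsification, up to logarithms, in Tyurin (2025). The heterogeneous method of Begunov and Tyurin (2026), which also compresses the downlink, has a weaker trade-off and lets every client compute in every iteration. Our main new ingredient is the continued averaging of messages about stale gradient differences inside a recursive estimator.

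## 3 Preliminaries

We write $A\lesssim B$ or $A=O(B)$ if $A\le cB$ for an absolute constant $c$. Let $f^*=\inf f$ and $G_0^2\ge\frac1n\sum_i\|\nabla f_i(x^0)\|^2$. The quantity $G_0$ enters only the logarithm in the warm start.

**Definition 1 (Compression operator).** *A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is $\delta$-contractive, for $0<\delta\le1$, if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. Throughout, different calls use independent randomness, also across clients.*

**Example 1.** *Top-$k$ and random-$k$ sparsification have $\delta=k/d$. The erasure compressor, which returns $x$ with probability $\delta$ and $0$ otherwise, is $\delta$-contractive.*

The $\Omega(K/\delta)$ round bound of Huang et al. (2022) uses randomness shared between the clients' compressors, so it does not apply here.

We need unbiased messages, and we obtain them by randomized telescoping (Rhee and Glynn 2015). Zukerman, Hamoud, and Levy (2025) apply this device to multilevel compressors; see also Horváth and Richtárik (2021). The following version is only a tool, and its proof is in Appendix A.

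**Lemma 1.** *Let $\bar\delta=1-\delta/2$. Given $x$, draw $J\ge0$ with $\Pr(J=j)=\frac\delta2\bar\delta^j$. Starting from $z^0=x$, compute $z^{j+1}=(z^j-\frac12\mathcal C(z^j))/\bar\delta$ locally for $j<J$, and transmit only $\mathcal C(z^J)$. Let $\mathcal Q(x)$ be the average of $r$ independent copies of $\mathcal C(z^J)/\delta$. Then*
$$\mathbb E\,\mathcal Q(x)=x,\qquad\mathbb E\|\mathcal Q(x)\|^2\le w\|x\|^2,\qquad w:=1+\frac2{r\delta}.\tag{3}$$

Sending $\mathcal Q(x)$ takes $r$ rounds. Each message costs $2/\delta$ local calls of $\mathcal C$ in expectation, which we do not count. If $\mathcal C$ is a rescaled unbiased compressor, one may average that compressor directly.

## 4 EFStagger for the Distributed Setting

### 4.1 EFStagger algorithm

Given integers $s,r\ge1$, define
$$p=\frac1s,\quad H=s+w,\quad\Gamma=\sqrt{H^2+sw\ln s},\quad\theta=\frac1H,\quad\alpha=\frac{\sqrt{sw}}\Gamma,\quad\beta=\frac\theta\alpha.\tag{4}$$
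We have $4sw\le\Gamma^2\le swH^2$. The second inequality is clear for $s=1$, and for $s\ge2$ both terms of $\Gamma^2$ are at most $swH^2/2$. Hence $\theta\le\alpha\le\frac12$ and $\beta\le1$. The server uses the weights
$$\gamma_0=1,\qquad\gamma_k=\alpha(1-\beta)(1-\theta)^{k-1}\quad(k\ge1).$$
Below, $\tilde\nabla_bf_i$ is a fresh minibatch gradient of size $b$, $h^t=\frac1n\sum_ih_i^t$, and $x^t=x^0$ for $t<0$. We use the convention $0^0=1$.

**Algorithm 1: EFStagger**

*Input:* $x^0$, stepsize $\eta$, minibatch size $b$, skipsize $s$, repetitions $r$, warm-start length $s_0$.

*Warm start.* Each client computes $y_i=\tilde\nabla_bf_i(x^0)$. From $h_i=0$, it performs $s_0$ updates $h_i\leftarrow h_i+\mathcal C(y_i-h_i)$, transmits each increment, and calls the result $h_i^0$. It sets $\Delta_i=0$ and $u_i=-\infty$.

*For $t=0,\dots,T-1$:*

1. The server broadcasts $x^t$ and draws independent coins $\zeta_i^t\sim\mathrm{Bernoulli}(p)$.
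2. If $\zeta_i^t=1$, client $i$ wakes up. It draws a lag $\ell\ge1$ with $\Pr(\ell=k)=\alpha(1-\alpha)^{k-1}$ and sets
$$u_i=t,\qquad y_i=\tilde\nabla_bf_i(x^t),\qquad\Delta_i=y_i-(1-\beta)\tilde\nabla_bf_i(x^{t-\ell})-\beta h_i^t.$$
Otherwise it computes nothing and keeps $u_i,y_i,\Delta_i$.
3. Every client sends $m_i^t=\mathcal Q(\Delta_i)$ and $c_i^t=\mathcal Q(y_i-h_i^t)$, and sets $h_i^{t+1}=h_i^t+c_i^t/w$. The server updates $h^t$ accordingly.
4. For each age $k=0,\dots,\min(t,s-1)$, with $u=t-k$, the server sets
$$Z^{u,k}=\frac1{np(1-p)^k}\sum_{i:\,u_i=u}m_i^t,\qquad\hat D^u\leftarrow\frac1{k+1}\sum_{j=0}^kZ^{u,j}.$$
5. The server sets $x^{t+1}=x^t-\eta g^t$, where
$$g^t=\sum_{u=0}^t\gamma_{t-u}\big(\hat D^u+\beta h^u\big)+(1-\beta)(1-\theta)^th^0.$$

Step 4 keeps improving $\hat D^u$ for $s$ iterations. The factor $(1-p)^{-k}$ compensates for clients that have woken up again in the meantime. The random lag lets older measurements enter with weight at most $\alpha$, which prevents gradient noise from accumulating.

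The server needs $O(s)$ vectors to form $g^t$, since estimates that no longer change fold into one running sum. Coins and lags can be drawn in advance, so a client has to store only those past iterates that it will use. Their expected number at any time is at most $p/\alpha$.

### 4.2 Theoretical results of EFStagger

**Assumption 1 (Average smoothness).** *For all $x,y$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.*

**Assumption 2 (Stochastic gradient).** *A call by client $i$ at $x$ uses fresh independent randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$.*

Assumption 1 holds if every $f_i$ is $L$-smooth. We assume no smoothness of individual samples. Let $c_0\ge1$ be the absolute constant of Lemma 5 in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\mathcal C$ satisfies Definition 1, and $K\ge1$. For any integers $s,r\ge1$, let*
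$$\eta=\frac1{L(1+\Gamma\sqrt{c_0/n})},\quad b=1+\Big\lfloor\frac{4c_0sw\sigma^2}{n\epsilon^2}\Big\rfloor,\quad s_0=\Big\lceil\frac1\delta\ln\Big(2+\frac{4c_0sw(G_0^2+\sigma^2)}{\epsilon^2}\Big)\Big\rceil.$$
*Then a uniformly random iterate among $x^0,\dots,x^{T-1}$ is an $\epsilon$-solution for*
$$T=\Big\lceil\frac{4F_0}{\eta\epsilon^2}\Big\rceil=O\Big(K\Big(1+\frac{s+w+\sqrt{sw\ln s}}{\sqrt n}\Big)\Big).$$

*i) Communication complexity: $\#\mathrm{rounds}=2rT+s_0$.*

*ii) Computation complexity: $\#\mathrm{gradients}=O\big((T+s)(\frac1s+\frac{wS}n)\big)$.*

Taking $r=1$ gives $w\le3/\delta$ and the bound in the abstract. Varying $r$ traces the trade-off.

**Corollary 1.** *In the setting of Theorem 1, let $K\ge\sqrt n$ and $R\ge R_\star$. Choose $r=\lceil R/K\rceil$ and $s=\lceil\min\{\sqrt n,\ n/(w\ln n)\}\rceil$. Then*
$$\#\mathrm{rounds}=O(R)+s_0,\qquad\#\mathrm{gradients}=O\Big(N_\star+\frac{K^2(S+\ln n)}{n\delta R}\Big).$$
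*Moreover, $s_0=O(R)$ if $K\ge\sqrt n\,\ln(2+n(G_0^2+\sigma^2)/\epsilon^2)$.*

If $\delta\ge(S+\ln n)/\sqrt n$, the choice $R=R_\star=O(K)$ gives $O(K/\sqrt n)$ gradients per client.

## 5 Lower Bounds for the Distributed Setting

### 5.1 Protocols

A protocol starts from $x^0=0$, and each round has three steps.

1. The server sends arbitrary information to the clients and names a set of speakers.
2. Each client makes any finite number of adaptive gradient calls, at arbitrary points.
3. Each speaker chooses an arbitrary vector $v$. The server receives $\mathcal C(v)$, evaluated with fresh randomness, and the speaker then sees the outcome.

At the end, the server outputs $\hat x$. Shared randomness is allowed, and there is no span or zero-respecting condition. EFSkip and Algorithm 1 are such protocols.

### 5.2 Theoretical results

**Theorem 2.** *There is an absolute constant $c'$ with the following property. Let $n\ge2$, $K\ge c'\sqrt n$, and let $\mathcal C$ be the erasure compressor. Suppose that in every dimension some protocol finds an $\epsilon$-solution of every problem satisfying Assumptions 1 and 2, $f(0)-f^*\le F_0$ and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le64n\epsilon^2$. Suppose that it uses at most $R$ rounds and, in expectation, at most $nN$ gradient calls and $nN_{\rm msg}$ messages in total. Then:*

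*i) Communication complexity: $R\gtrsim R_\star$ and $N_{\rm msg}\gtrsim K/(\delta\sqrt n)$.*

*ii) Computation complexity: $N\gtrsim N_\star$.*

*iii) Trade-off: $RN\gtrsim K^2(S+1)/(n\delta)$.*

The proof is in Appendix C. Part ii) combines known obstructions (Fang et al. 2018; Arjevani et al. 2023) and is included to complete the picture. If clients speak only when they compute, we may take $N_{\rm msg}=N$, which gives the claim about reuse in Section 2.

Corollary 1 and Theorem 2 differ only in the term $K^2\ln n/(n\delta R)$. If $S\ge\ln n$, this term is dominated by $K^2S/(n\delta R)$. If $\delta\ge\ln n/\sqrt n$, it is at most $K/\sqrt n\le N_\star$. In both cases the bounds agree up to constants, apart from the warm start.

## 6 Faster Convergence Under the PL Condition

**Assumption 3 (PL condition).** *For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.*

**Theorem 3.** *Suppose that Assumptions 1–3 hold, $\mathcal C$ satisfies Definition 1, and $0<\epsilon\le F_0$. Choose $b$ and $s_0$ as in Theorem 1 with $\mu\epsilon$ in place of $\epsilon^2$. Let $\eta$ be the minimum of $\theta/(8\mu)$ and the stepsize of Theorem 1. Then $\mathbb E[f(x^T)-f^*]\le\epsilon$ for*
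$$T=\Big\lceil\frac1{\eta\mu}\ln\frac{2F_0}\epsilon\Big\rceil=O\Big(\Big(\frac L\mu\Big(1+\frac\Gamma{\sqrt n}\Big)+s+w\Big)\ln\frac{2F_0}\epsilon\Big).$$

*i) Communication complexity: $\#\mathrm{rounds}=2rT+s_0$.*

*ii) Computation complexity: $\#\mathrm{gradients}=O\big(T(\frac1s+\frac{w\sigma^2}{n\mu\epsilon})\big)$.*

We claim no matching lower bound under the PL condition.

## A Proof of Lemma 1

Run the recursion forever, independently of $J$, and write $c^j=\mathcal C(z^j)$. The identity $\|z-\frac12c\|^2=\frac12\|z\|^2+\frac12\|z-c\|^2-\frac14\|c\|^2$ and Definition 1 give
$$\bar\delta^2\,\mathbb E\|z^{j+1}\|^2\le\bar\delta\,\mathbb E\|z^j\|^2-\tfrac14\mathbb E\|c^j\|^2.$$
Multiplying by $\bar\delta^j$ and telescoping, we obtain
$$\sum_{j\ge0}\bar\delta^j\,\mathbb E\|c^j\|^2\le4\|x\|^2,\qquad\mathbb E\|\bar\delta^kz^k\|^2\le\bar\delta^k\|x\|^2\to0.$$
Since $x=\frac12\sum_{j<k}\bar\delta^jc^j+\bar\delta^kz^k$ for every $k$, it follows that $\mathbb E[c^J/\delta]=\frac12\sum_j\bar\delta^j\mathbb Ec^j=x$. Also,
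$$\mathbb E\|c^J/\delta\|^2=\frac1{2\delta}\sum_j\bar\delta^j\,\mathbb E\|c^j\|^2\le\frac2\delta\|x\|^2.$$
Averaging $r$ independent copies divides the variance by $r$, which gives (3). ∎

## B Proofs for Sections 4 and 6

Let $\mathcal F_t$ contain all randomness before iteration $t$. It determines $x^t$ and every $h_i^t$. For the analysis, let every client generate in every iteration the vector $\Delta_i^t$ of Step 2, and adopt it only if $\zeta_i^t=1$. Then $\Delta_i^t$ is independent of all coins of iterations $t,t+1,\dots$. Define
$$D_i^t=\mathbb E[\Delta_i^t\mid\mathcal F_t],\quad D^t=\frac1n\sum_iD_i^t,\quad V^t=\frac1n\sum_i\mathbb E\|\Delta_i^t\|^2,\quad X^t=L^2\,\mathbb E\|x^{t+1}-x^t\|^2.$$

### B.1 The estimator

**Lemma 2.** *For every $t\ge0$,*
$$\nabla f(x^t)=\sum_{u=0}^t\gamma_{t-u}(D^u+\beta h^u)+(1-\beta)(1-\theta)^t\nabla f(x^0).$$

*Proof.* Let $a^t=\sum_{k\ge1}\alpha(1-\alpha)^{k-1}\nabla f(x^{t-k})$, so that $a^0=\nabla f(x^0)$. Step 2 gives
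$$\nabla f(x^t)=D^t+\beta h^t+(1-\beta)a^t.\tag{5}$$
Using $\alpha\beta=\theta$, we get
$$a^{t+1}=(1-\alpha)a^t+\alpha\nabla f(x^t)=(1-\theta)a^t+\alpha(D^t+\beta h^t).$$
Unroll this recursion and substitute it into (5). ∎

With $\hat D^u$ taken at its value in iteration $t$, we therefore have
$$g^t-\nabla f(x^t)=E^t+(1-\beta)(1-\theta)^t\big(h^0-\nabla f(x^0)\big),\qquad E^t:=\sum_{u=0}^t\gamma_{t-u}(\hat D^u-D^u).\tag{6}$$

The summands of $E^t$ need not be orthogonal, because $\hat D^u$ is revised after it has influenced the iterates. The next proof splits each summand according to the iteration in which its randomness is drawn.

**Lemma 3.** *For every $t\ge0$,*
$$\mathbb E\|E^t\|^2\lesssim\frac sn\sum_{u=0}^t\gamma_{t-u}^2\Big(1+\frac w{\min(t-u+1,s)}\Big)V^u.$$

*Proof.* Fix $t$ and put $k_u=\min(t-u+1,s)$. For $0\le k<s$, let
$$\chi_i^{u,k}=\frac{\zeta_i^u\prod_{j=1}^k(1-\zeta_i^{u+j})}{p(1-p)^k},\qquad\text{so that}\qquad\hat D^u=\frac1n\sum_i\frac1{k_u}\sum_{k<k_u}\chi_i^{u,k}m_i^{u+k}.$$
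The variable $\chi_i^{u,k}$ is independent of $\Delta_i^u$, and $(1-p)^{s-1}\ge1/e$. Hence
$$\mathbb E\|\chi_i^{u,k}\Delta_i^u\|^2\le es\,\mathbb E\|\Delta_i^u\|^2.\tag{7}$$
Telescoping $\chi_i^{u,k}$ in $k$ gives $E^t=E_1+E_2+E_3$, where
$$E_1=\frac1n\sum_{i,u}\gamma_{t-u}\big(\chi_i^{u,0}\Delta_i^u-D_i^u\big),$$
$$E_2=\frac1n\sum_{i,u}\gamma_{t-u}\sum_{k=1}^{k_u-1}\frac{k_u-k}{k_u}\big(\chi_i^{u,k}-\chi_i^{u,k-1}\big)\Delta_i^u,$$
$$E_3=\frac1n\sum_{i,u}\frac{\gamma_{t-u}}{k_u}\sum_{k=0}^{k_u-1}\chi_i^{u,k}\big(m_i^{u+k}-\Delta_i^u\big).$$
The sum $E_2$ is empty if $s=1$. Otherwise,
$$\chi_i^{u,k}-\chi_i^{u,k-1}=\chi_i^{u,k-1}\,\frac{p-\zeta_i^{u+k}}{1-p}.\tag{8}$$
Moreover, $m_i^{u+k}$ is a fresh copy of $\mathcal Q(\Delta_i^u)$ whenever $\chi_i^{u,k}\ne0$.

Give each term the date $\tau=u+k$, with $k=0$ in $E_1$. A term of date $\tau$ is $\mathcal F_{\tau+1}$-measurable and has mean zero given $\mathcal F_\tau$. Within each of the three sums, the terms are pairwise orthogonal in $L^2$:

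- Terms of different dates are orthogonal by the martingale property.
- Terms of the same date and different clients are independent given $\mathcal F_\tau$.
- Among terms of the same date and the same client, at most one is nonzero, because a client has only one most recent wake-up time.

It remains to add second moments. Before their deterministic coefficients, the terms of $E_1$ have second moment at most $es\,\mathbb E\|\Delta_i^u\|^2$, by (7). For $E_2$, (7) and (8) give the factor $es\cdot\frac p{1-p}\le2e$ in place of $es$, and there are fewer than $s$ values of $k$. For $E_3$, (3) and (7) give the factor $esw$, and there are $k_u$ values of $k$, each with squared coefficient proportional to $k_u^{-2}$. These three bounds add up to the claim. ∎

### B.2 The size of the messages

Fix $T\ge1$ and $q\in[1,1+\theta/4]$. For a nonnegative sequence $A$, write $\langle A\rangle=\sum_{t=0}^{T-1}q^tA^t$. We use three elementary rules.

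- **(R1)** If $a\in[\theta/2,1]$, then $q(1-a)\le1-a/2$. Also $q\le2$.
- **(R2)** If $A^t\le\sum_{u=0}^t\kappa_{t-u}B^u$ with $\kappa,B\ge0$, then $\langle A\rangle\le\big(\sum_kq^k\kappa_k\big)\langle B\rangle$.
- **(R3)** If $A^{t+1}\le(1-a)A^t+B^t$ with $a\in[\theta/2,1]$ and $B\ge0$, then $\langle A\rangle\le A^0\langle1\rangle+\frac4a\langle B\rangle$.

Rule (R3) follows by unrolling the recursion and applying (R1) and (R2).

Let $e_0=(1-\delta)^{s_0}(G_0^2+\sigma^2)$ and $U^t=\frac1n\sum_i\mathbb E\|h_i^t-\nabla f_i(x^t)\|^2$. Each warm-start round multiplies $\mathbb E\|y_i-h_i\|^2$ by at most $1-\delta$. Therefore
$$U^0\le2e_0+\frac{2\sigma^2}b,\qquad\mathbb E\|h^0-\nabla f(x^0)\|^2\le2e_0+\frac{2\sigma^2}{nb}.\tag{9}$$

**Lemma 4.** $\langle V\rangle\lesssim\alpha^{-2}\langle X\rangle+(\sigma^2/b+e_0)\langle1\rangle$.

*Proof.* Let $y_i^t$ be the value of $y_i$ in Step 3 of iteration $t$, and let $Y^t=\frac1n\sum_i\mathbb E\|y_i^t-\nabla f_i(x^t)\|^2$. Then $Y^0\le\sigma^2/b$. Conditioning on the next coin and using Young's inequality and Assumption 1,
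$$Y^{t+1}\le\frac{p\sigma^2}b+(1-p)\Big[\Big(1+\frac p2\Big)Y^t+\Big(1+\frac2p\Big)X^t\Big]\le\Big(1-\frac p2\Big)Y^t+3sX^t+\frac{p\sigma^2}b.$$
For fixed vectors $h,y,v$, expanding the square and using (3) gives
$$\mathbb E\big\|h+\tfrac1w\mathcal Q(y-h)-v\big\|^2\le\big(1-\tfrac1w\big)\|h-v\|^2+\tfrac1w\|y-v\|^2.$$
Apply this with $v=\nabla f_i(x^t)$, and then use Young's inequality with parameter $1/(2w)$. The result is
$$U^{t+1}\le\Big(1-\frac1{2w}\Big)U^t+\frac2wY^t+3wX^t.$$
Both $p/2$ and $1/(2w)$ are at least $\theta/2$. Two applications of (R3), together with (9), yield
$$\langle U\rangle\lesssim H^2\langle X\rangle+(\sigma^2/b+e_0)\langle1\rangle.\tag{10}$$

Next, $\Delta_i^t$ equals
$$(1-\beta)\big(\nabla f_i(x^t)-\nabla f_i(x^{t-\ell})\big)+\beta\big(\nabla f_i(x^t)-h_i^t\big)$$
plus noise of second moment at most $2\sigma^2/b$. All clients have the same lag distribution, so Assumption 1 gives
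$$V^t\lesssim\frac{\sigma^2}b+\beta^2U^t+\sum_{k\ge1}\alpha(1-\alpha)^{k-1}L^2\,\mathbb E\|x^t-x^{t-k}\|^2.$$
By Cauchy-Schwarz, $L^2\mathbb E\|x^t-x^{t-k}\|^2\le k\sum_{j=1}^kX^{t-j}$. The weighted sum of this quantity over $t$ is at most $k^2q^k\langle X\rangle$. By (R1),
$$\sum_{k\ge1}\alpha(1-\alpha)^{k-1}k^2q^k\le2\alpha\sum_{k\ge1}k^2(1-\alpha/2)^{k-1}\lesssim\alpha^{-2}.$$
The lemma follows from (10), $\beta\le1$ and $\beta H=1/\alpha$. ∎

**Lemma 5.** *Let $\nu=sw\big(\frac{\sigma^2}{nb}+e_0\big)$. There is an absolute constant $c_0\ge1$ such that, for every stepsize, every $T$ and every $q\in[1,1+\theta/4]$,*
$$\sum_{t<T}q^t\,\mathbb E\|g^t-\nabla f(x^t)\|^2\le c_0\frac{\Gamma^2}n\langle X\rangle+c_0\nu\langle1\rangle.$$

*Proof.* For $k\ge1$, (R1) gives $q^k\gamma_k^2\le2\alpha^2(1-\theta/2)^{k-1}$. Also $\frac1{\min(k+1,s)}\le\frac1s+\frac{\mathbf 1\{k<s\}}{k+1}$. Hence
$$\sum_{k\ge0}q^k\gamma_k^2\Big(1+\frac w{\min(k+1,s)}\Big)\lesssim w+\alpha^2\Big(H\Big(1+\frac ws\Big)+w\ln s\Big)=w+\frac{\alpha^2\Gamma^2}s=2w.$$
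Lemma 3 and (R2) now give $\sum_{t<T}q^t\mathbb E\|E^t\|^2\lesssim\frac{sw}n\langle V\rangle$. Insert Lemma 4 and use $sw/\alpha^2=\Gamma^2$. By (9), the remaining term in (6) has second moment at most $2\nu$. ∎

### B.3 Proofs of Theorems 1 and 3 and Corollary 1

Assumption 1 implies that $f$ is $L$-smooth. Expanding $\langle\nabla f(x^t),g^t\rangle$ in the smoothness inequality gives the descent inequality of Li et al. (2021):
$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\frac\eta2\|g^t-\nabla f(x^t)\|^2.$$
In both theorems, $\eta L+c_0\eta^2L^2\Gamma^2/n\le1$. After taking expectations and summing with weights $q^t$, the negative displacement term absorbs the term in $\langle X\rangle$ from Lemma 5. With $F^t=\mathbb E[f(x^t)-f^*]$, we obtain
$$\sum_{t<T}q^t\Big(F^{t+1}-F^t+\frac\eta2\mathbb E\|\nabla f(x^t)\|^2\Big)\le\frac\eta2c_0\nu\langle1\rangle.\tag{11}$$
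Each iteration takes $2r$ rounds, and each client computes $b+2bT/s$ gradients in expectation.

**Proof of Theorem 1.** The choices of $b$ and $s_0$ give $c_0\nu\le\epsilon^2/2$. With $q=1$, (11) becomes
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2F_0}{\eta T}+c_0\nu\le\epsilon^2.$$
The gradient count follows from $b/s\lesssim1/s+wS/n$. ∎

**Proof of Corollary 1.** Since $r\ge1/(\delta\sqrt n)$, we have $w\le3\sqrt n$, and so $n/(w\ln n)\ge1/3$. Thus $s\le4\min\{\sqrt n,n/(w\ln n)\}$ and $s\le n$. It follows that $\Gamma\lesssim\sqrt n$ and $T+s\lesssim K$, so $rT\lesssim R$. Furthermore,
$$\frac1s+\frac{wS}n\le\frac1{\sqrt n}+\frac{w(S+\ln n)}n\lesssim\frac1{\sqrt n}+\frac Sn+\frac{K(S+\ln n)}{n\delta R}.$$
The claim about $s_0$ follows from $sw\lesssim n$ and $R\ge K/(\delta\sqrt n)$. ∎

**Proof of Theorem 3.** Take $q=(1-\eta\mu)^{-1}\le1+\theta/4$. By Assumption 3, the left side of (11) is at least
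$$\sum_{t<T}\big(q^tF^{t+1}-q^{t-1}F^t\big)=q^{T-1}F^T-q^{-1}F^0.$$
Since $\langle1\rangle\le q^{T-1}/(\eta\mu)$ and $c_0\nu\le\mu\epsilon/2$,
$$F^T\le(1-\eta\mu)^TF_0+\frac{c_0\nu}{2\mu}\le\epsilon.$$
Finally, $T\ge8H\ln2\ge s$, so the initial minibatch is absorbed in the gradient count. ∎

## C Proof of Theorem 2

We use a rotated chain in the manner of Carmon et al. (2020), with the Bernoulli oracle of Arjevani et al. (2023). Its links alternate between two teams of clients (Arjevani and Shamir 2015; Huang et al. 2022), and we take direct sums as in Fang et al. (2018). Notation introduced in this appendix is local.

### C.1 One chain

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $v_1,\dots,v_M\in\mathbb R^{d_0}$ be orthonormal, and put $z_j=\langle v_j,x\rangle$ and $z_0=1$. For a radius $\rho\ge M$, define the *links* and the *chain* by
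$$\Lambda_j(x)=-\Big(1-\psi\Big(\frac{\|x\|}{2\rho}\Big)\Big)\psi(z_{j-1})(2+\arctan z_j),\qquad\Phi(x)=\sum_{j=1}^M\Lambda_j(x)+\frac{\|x\|^2}8.$$

The cutoff factor has gradient $O(1/\rho)$ and Hessian $O(1/\rho^2)$. Without it, links of equal parity involve disjoint coordinates $z_j$. Their sum then has value $O(M)$, gradient $O(\sqrt M)$ and Hessian $O(1)$.

Consequently, with the cutoff included and uniformly in $\rho\ge M$, each link has gradient $O(1)$. The sum of the odd links, or of the even links, has gradient $O(\sqrt M)$ and Hessian $O(1)$. Fix $\rho\ge\max(2,M)$, depending only on $M$, such that $\|\sum_j\nabla\Lambda_j\|\le\rho/8$ everywhere. We claim that
$$\|x\|>\rho\ \text{ or }\ z_M<1\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\tfrac14.\tag{12}$$
If $\|x\|>\rho$, the gradient norm is at least $\rho/4-\rho/8\ge\frac14$. Otherwise, let $j$ be the first index with $z_j<1$. Then $\psi(z_{j-1})=1$ and
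$$\langle\nabla\Phi(x),v_j\rangle\le-\frac1{1+z_j^2}+\frac{z_j}4\le-\frac14,$$
as one checks separately for $z_j<-1$ and $-1\le z_j<1$.

### C.2 The instances

Let $P\in\{1,\lfloor n/2\rfloor\}$. Split $x=(x_1,\dots,x_P)$ into blocks of dimension $d_0$. Each block $c$ carries a chain $\Phi_c$ with its own independent, uniformly random orthonormal frame.

Each chain gets two teams of $n_0=\lfloor n/(2P)\rfloor$ clients, and all teams are disjoint. One team owns the odd links and the other owns the even links. Put $W=n/n_0\le\min(4P,n)$ and
$$f_i(x)=W\sum_{(c,j)\text{ owned by }i}\Lambda_{c,j}(x_c)+\frac{\|x\|^2}8.$$
Then $f(x)=\sum_c\Phi_c(x_c)$ and $f(0)-f^*\le4PM$. Each block is used by $2n_0$ clients and $2n_0W^2/n=2W$. Hence Assumption 1 holds with $L_0=c_1\sqrt P$ for an absolute constant $c_1$. Also $\frac1n\sum_i\|\nabla f_i(0)\|^2=PW$.

For a client of chain $c$, let $j(x)=\max\{j\ge0:z_j>\frac12\}$, computed in block $c$. Its oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$ and returns $\nabla f_i(x)$, except that the contribution of link $j(x)+1$, if any, is multiplied by $\xi/\pi$. This oracle is unbiased and has variance $O(W^2(1/\pi-1))$. Links beyond $j(x)+1$ have zero gradient at $x$. Clients outside all teams receive exact gradients.

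We rescale $f_i$ to $a\tau f_i(x/\tau)$, and the oracle accordingly, where
$$a^2=\frac{64\epsilon^2}P,\qquad\tau=\frac{aL_0}L,\qquad M=\Big\lfloor\frac K{256L_0}\Big\rfloor.$$
The rescaled problem satisfies Assumption 1. Its initial gap is at most $256\epsilon^2L_0M/L\le F_0$, and its mean squared local gradient at $0$ is $64W\epsilon^2\le64n\epsilon^2$. With $c'=256c_1$ we have $M\ge1$, and so $M\gtrsim K/\sqrt P$. We use two instances:

- **Instance A:** $P=\lfloor n/2\rfloor$ and $\pi=1$.
- **Instance B:** $P=1$ and $1/\pi=1+c_2S$, where the absolute constant $c_2>0$ is small enough for Assumption 2.

From now on, points are described in the unscaled coordinates.

### C.3 Links must be discovered in order

Each chain has a *level* $\lambda$, initially $0$. While $\lambda<M$, an owner of link $\lambda+1$ becomes *informed* when it makes a call with $\xi=1$. If the message of some informed client escapes erasure, then at the end of that round the level rises by one and all clients of the chain become uninformed. The chain is *finished* at level $M$.

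The *rank* of a client of the chain is $\lambda+1$ if it is informed and $\lambda$ otherwise. The server has rank $\lambda$ for that chain. A query or output produced at rank $k$ is *good* for chain $c$ if $\|x_c\|\ge2\rho$, or if $z_j\le\frac12$ for all $j>k$.

**Lemma 6.** *For large enough $d_0$, the output is good for every chain with probability at least $3/4$.*

*Proof.* Consider a good query at rank $k$, and let $k'\in\{k,k+1\}$ be the rank after the call. We first show that the answer equals the answer for the chain truncated to its first $k'$ links.

This is clear if $\|x_c\|\ge2\rho$. Otherwise $j(x)\le k$, so links beyond $k+1$ do not contribute. If $k'=k<M$, there are two cases. Either the client does not own link $k+1$, which covers every informed client, or it owns that link and $\xi=0$. In both cases link $k+1$ does not contribute either.

Define a *censored run* with the same randomness as the real run. In it, every call is answered by the truncated oracle. A client that attempts more than $B=\lceil8nN\rceil$ calls stops calling and submits only zero vectors.

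Fix a chain and $k<M$. Condition on $v_1,\dots,v_k$, on the frames of the other chains, and on all coins of the protocol, the oracles and the compressor. In the censored run, this determines every query and output produced at rank $k$ for this chain. Indeed, until the level exceeds $k$, the vector $v_{k+1}$ enters only the answers to informed clients, and later vectors enter no answer. The messages of those clients are erased until the level rises, so they affect nobody else. After the rise, every rank exceeds $k$.

Under this conditioning, each $v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $d_0-k$. By Chebyshev's inequality, a fixed point of norm below $2\rho$ has $z_j>\frac12$ with probability at most $16\rho^2/(d_0-M)$. Take a union bound over the chains, over $k$ and $j$, and over at most $nB+1$ points. For large $d_0$, all queries and the output of the censored run are good with probability at least $7/8$.

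By Markov's inequality, the real run makes at most $B$ calls with probability at least $7/8$. On both events, the two runs coincide by induction over the calls. ∎

By Lemma 6 and (12), the guarantee of the protocol implies
$$\epsilon^2\ge\frac{a^2}{16}\sum_{c=1}^P\Big(\Pr(\text{chain }c\text{ is unfinished})-\frac14\Big).$$
Since $a^2/16=4\epsilon^2/P$, at least $P/2$ chains are finished in expectation.

### C.4 Counting

The expected number of level rises is at least $PM/2$. Each rise needs its own call with $\xi=1$ and its own unerased message. These coins are fresh, so
$$\pi nN\ge\frac{PM}2,\qquad\delta n\min(R,N_{\rm msg})\ge\frac{PM}2.$$
A level rises at most once per round, so also $R\ge M$.

Instance A has $PM\gtrsim K\sqrt n$. It gives $N\gtrsim K/\sqrt n$ and $\min(R,N_{\rm msg})\gtrsim K/(\delta\sqrt n)$. Instance B gives $R\gtrsim K$ and $N\gtrsim KS/n$. This proves i) and ii).

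For iii), use Instance B. Let $R_j$ be the number of rounds spent at level $j-1$. Let $I_j$ be the number of clients that become informed in those rounds, and let $Y_j$ be the number of messages that informed clients send in them. Then
$$Y_j\le R_jI_j,\qquad\sum_jR_j\le R,\qquad\mathbb E\sum_jI_j\le\pi nN.$$

If level $j$ is reached with $Y_j\le1/(4\delta)$, then one of the first $\lfloor1/(4\delta)\rfloor$ such messages escaped erasure. This has probability at most $\frac14$. Level $j$ is reached with probability at least $\frac12$, so $\Pr(Y_j>1/(4\delta))\ge\frac14$. By the Cauchy-Schwarz and Jensen inequalities,
$$\frac M{8\sqrt\delta}\le\mathbb E\sum_{j=1}^M\sqrt{Y_j}\le\mathbb E\sqrt{\Big(\sum_jR_j\Big)\Big(\sum_jI_j\Big)}\le\sqrt{R\,\pi nN}.$$
Therefore $RN\ge M^2/(64\delta\pi n)\gtrsim K^2(S+1)/(n\delta)$. ∎
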